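# A Short Proof of the Estimation Rates for Optimal Transport Maps to the Barycenter

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport maps to the barycenter send several distributions onto a common average. Anonymous (2026) obtained convergence rates for estimating these maps in $\mathbb R^p$ under a Poincaré inequality of order $\alpha\in[0,1]$, with no regularity assumption on the maps. We give a short, self-contained proof of that theorem. The class of candidate maps is discretized before the empirical potential is minimized, and the whole analysis is carried out in expectation. The probabilistic part then consists of one exponential moment and Jensen's inequality. The outcome is a single non-asymptotic oracle inequality, which yields both cases of the theorem and the range of approximation errors between them.

## 1 Introduction

The optimal transport barycenter is a way of averaging distributions that is used, for example, in shape interpolation (Solomon et al., 2015) and fair regression (Chzhen et al., 2020). For probability measures $\nu^{(1)},\dots,\nu^{(K)}$ on $\mathbb R^p$ and positive weights $\lambda^{(i)}$ with sum one, it is the measure $\bar\nu$ that minimizes

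$$\mu\mapsto\sum_{i=1}^K\lambda^{(i)}\inf_{T\sharp\nu^{(i)}=\mu}\int\tfrac12|x-T(x)|^2\,\nu^{(i)}(dx).\tag{1}$$

Applications often need the optimal maps from the $\nu^{(i)}$ to $\bar\nu$, and these must be estimated from samples.

Anonymous (2026), called *the source* below, bounds the error of this estimation problem in its Theorem 2. Its proof minimizes an empirical potential over an infinite class and splits the resulting empirical process in two. It transfers one part, and separately its variance, to a net. It then derives a tail bound, integrates it, and solves a self-bounding inequality once for each case of the theorem. We know of no other proof.

**Our contributions** We prove the same theorem (Thm. 1) without invoking any result of the source or any general theorem on empirical risk minimization. Three changes shorten the argument.

- We minimize over a finite net and compare with the best element of that net. Discretization then costs one deterministic inequality, and neither the empirical process nor its variance has to be transferred. The estimator automatically exists and is measurable.
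- We bound the expected deviation at the selected element directly by its expected variance. No tail bound or integration over confidence levels is needed.
- We solve the resulting inequality by factoring a difference of squares. One computation covers every $\alpha$ and every size of the approximation error.

## 2 Related Work

**Optimal transport map estimation between two probability measures** Hütter & Rigollet (2021) and Divol et al. (2025) obtain fast rates by combining stability of the semi-dual objective with a Poincaré inequality. Li et al. (2025) obtain slow rates without that inequality. Vacher & Vialard (2021) use the empirical semi-dual to select among finitely many potentials, and Divol et al. (2025) deduce a fast rate for this selection problem from their general theory.

**Estimation of optimal transport maps to the barycenter** Fukuchi (2025) treats the real line, and Portales et al. (2025) treat discrete supports. Li et al. (2026) estimate the barycenter itself when the densities are smooth. The stability bound in Thm. 2 is, up to assumptions on the measures, the congruent case of Korotin et al. (2021, Theorem 4.1), and it also appears in the source. From the source we take the pointwise estimates in Lem. 1 and the idea of applying the Poincaré inequality to a clipped difference of potentials. We prove all of these below.

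**Selection from a finite class** Our statistical tools are classical. Minimizers over a net are known as skeleton estimates (Devroye et al., 1996). Lem. 2 combines Bernstein's moment bound with the usual exponential proof of maximal inequalities (Boucheron et al., 2013, Chapter 2). For related bounds with a compensating term, see Zhang (2006) and van der Vaart et al. (2006). Mitchell & van de Geer (2009) state oracle inequalities for roots of the excess risk and normalize by a sum of two such roots, as we do. Our contribution is to arrange these tools into a short proof of the source's theorem.

## 3 Problem Formulation and Preliminaries

**Notation** We write $|\cdot|$ for the Euclidean norm, $B_R=\{x:|x|\le R\}$, and $f^*$ for the convex conjugate of $f$. Maximum and minimum are $\vee$ and $\wedge$. A measure *vanishes on small sets* if it gives no mass to Borel sets of Hausdorff dimension at most $p-1$. We denote a $K$-tuple by dropping the superscript, as in $T=(T^{(1)},\dots,T^{(K)})$.

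**Problem formulation** Let $\mathcal Q$ be a family of probability measures on $\mathbb R^p$ that have finite second moments and vanish on small sets. For $\nu\in\mathcal Q^K$, the barycenter $\bar\nu$ and the optimal maps $T_\nu^{(i)}$ from $\nu^{(i)}$ to $\bar\nu$ exist and are unique, and $\bar\nu$ has a finite second moment (Agueh & Carlier, 2011). We observe independent samples $X_j^{(i)}\sim\nu^{(i)}$ for $j\le n_i$, and set $\tilde n=\min_i n_i/\lambda^{(i)}$.

For tuples of real functions $f$ and tuples of maps $T$, put

$$Pf=\sum_i\lambda^{(i)}\!\int f^{(i)}d\nu^{(i)},\qquad P_nf=\sum_{i,j}\frac{\lambda^{(i)}}{n_i}f^{(i)}(X_j^{(i)}),\qquad V(f)=\sum_i\lambda^{(i)}\operatorname{Var}_{\nu^{(i)}}f^{(i)},$$

$$\|T\|_\nu^2=\sum_i\lambda^{(i)}\!\int|T^{(i)}|^2d\nu^{(i)},\qquad \|T\|_R^2=\sum_i\lambda^{(i)}\sup_{B_R}|T^{(i)}|^2 .$$

A single function is identified with the tuple that repeats it. The risk of an estimator $T_n$ is $\mathbb E\|T_n-T_\nu\|_\nu^2$. The tails are measured by $\Xi_R=P\big(|x|^2\mathbf 1\{|x|>R\}\big)$.

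**The optimal potential** Convex functions $\phi^{(i)}:\mathbb R^p\to\mathbb R$ are *congruent* if $\sum_i\lambda^{(i)}\phi^{(i)}=\frac12|\cdot|^2$. Each has an affine minorant, so congruence gives each a quadratic majorant and makes it $\bar\nu$-integrable. Since every $T_\nu^{(i)}$ pushes $\nu^{(i)}$ to $\bar\nu$, every congruent tuple satisfies

$$P(\phi\circ T_\nu)=\int\tfrac12|y|^2\,\bar\nu(dy).\tag{2}$$

We define

$$\Phi_\nu=P\langle x,T_\nu(x)\rangle-\int\tfrac12|y|^2\,\bar\nu(dy).\tag{3}$$

The source defines $\Phi_\nu$ as $P\phi_\nu^*$ for a congruent tuple with $\nabla\phi_\nu^*=T_\nu$. The two definitions agree, by Eq. (2) and the Fenchel equality $\phi_\nu^*(x)=\langle x,T_\nu(x)\rangle-\phi_\nu(T_\nu(x))$.

## 4 Main Result

We recall the two notions on which the source's theorem rests, and then state it.

**Poincaré inequality**

**Definition 1.** *A probability measure $\mu$ satisfies the Poincaré inequality of order $\alpha\in[0,1]$ with constant $C_\alpha$ if all locally Lipschitz $f\in L^2(\mu)$ obey*

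$$\operatorname{Var}_\mu f\le C_\alpha\Big(\int|\nabla f|^2d\mu\Big)^{\alpha}\|f\|_{L^\infty(\mu)}^{2(1-\alpha)}.$$

**Potential approximation error of transport maps** For a class $\mathcal T$ of tuples of maps, let $H_\epsilon$ be the logarithm of the smallest size of an $\epsilon$-net $\mathcal N\subseteq\mathcal T$ for $\|\cdot\|_R$.

**Definition 2.** *Let $R,L,D\ge1$. A class $\mathcal T$ of $K$-tuples of continuous bijective gradient maps of $\mathbb R^p$ is an $(R,L,D)$-class if, for all $T\in\mathcal T$, all $i$, and all $x,y$:*

- *(a) $\sum_k\lambda^{(k)}(T^{(k)})^{-1}(x)=x$;*
- *(b) $(T^{(i)})^{-1}(0)\in B_R$;*
- *(c) $0\le\langle T^{(i)}(x)-T^{(i)}(y),x-y\rangle\le L|x-y|^2$;*
- *(d) for some $\beta_0\ge1$, $H_\epsilon\le(1+o(1))D\ln^{\beta_0}(1/\epsilon)$ as $\epsilon\to0$.*

We apply (d) at $\epsilon=LR/\tilde n$. If the class varies with $\tilde n$, the bound is understood to hold along the sequence of classes, which is how the source uses it in its Appendix I.

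For $T\in\mathcal T$, define componentwise

$$\phi_T(y)=\int_0^1\langle T^{-1}(ty),y\rangle\,dt,\qquad \psi_T=\phi_T^*.$$

The potential error of $T$ and the approximation error of the class are

$$\mathcal E(T)=P\psi_T-\Phi_\nu,\qquad A=\inf_{T\in\mathcal T}\mathcal E(T).$$

**Convergence rate** The rate in the source is

$$\rho_\beta=\left(LR^2(1\vee q^2)\frac{D\ln^\beta(\tilde n/LR)}{\tilde n}\right)^{\frac1{2-\alpha}},\qquad q=\frac{(LR^2)^{2(1-\alpha)}}{L^{1-\alpha}R^2}=L^{1-\alpha}R^{2-4\alpha}.$$

**Theorem 1.** *Let every measure in $\mathcal Q$ satisfy the Poincaré inequality of order $\alpha\in[0,1]$ with constant $C_\alpha>0$. Let $\mathcal T$ be an $(R,L,D)$-class, which may depend on $\tilde n$, with $LR=o(\tilde n)$ and $\Xi_R=o(R^2D/\tilde n)$. There is an estimator $T_n$ such that, for every $\nu\in\mathcal Q^K$, as $\tilde n\to\infty$,*

$$\mathbb E\|T_n-T_\nu\|_\nu^2\le2L\Big(\sqrt A+O\big(\sqrt{\rho_{\beta_0}}\big)\Big)^2.\tag{4}$$

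*In particular, the following hold for every $\beta>\beta_0$.*

*(i) If $A=0$, then*

$$\mathbb E\|T_n-T_\nu\|_\nu^2\le2L(1+o(1))\Big(2C_\alpha\frac{14+\sqrt{33}}{12}\Big)^{\frac1{2-\alpha}}\rho_\beta.$$

*(ii) If $A=\omega(\rho_\beta)$, then*

$$\mathbb E\|T_n-T_\nu\|_\nu^2\le2L(1+o(1))A.$$

Theorem 2 of the source is the assertion that (i) and (ii) hold for some estimator and some $\beta\ge1$. We note three further points.

1. Eq. (4) holds for every value of $A$, including the range $0<A=O(\rho_\beta)$ that (i) and (ii) leave out.
2. Eq. (4) uses the entropy exponent $\beta_0$ itself, so no logarithmic factor is lost.
3. If the assumption on $\Xi_R$ is uniform over $\mathcal Q^K$, then so is Eq. (4).

**Remark 1.** At $\beta=\beta_0$, Eq. (4) gives (ii) unchanged and (i) with a different constant. The freedom to choose $\beta$ is used only to match the numerical constant in (i). The source's argument does not in general give that constant at $\beta_0$ either. Appendix F shows that our argument recovers the leading constant of the source's non-asymptotic bound, with the same entropy.

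## 5 Estimator and Analysis

Fix $\epsilon>0$ and a smallest $\epsilon$-net $\mathcal N\subseteq\mathcal T$, which is finite by Def. 2 (d). Breaking ties in a fixed order, define

$$T_n=\operatorname*{arg\,min}_{T\in\mathcal N}P_n\psi_T.\tag{5}$$

From now on,

$$h=H_\epsilon/\tilde n,\qquad M=2LR^2,\qquad F(x)=2L|x|^2\,\mathbf 1\{|x|>R\}.$$

Note that $PF=\mathbb EP_nF=2L\Xi_R$.

**Overview of the analysis** Section 5.1 bounds the map error by the potential error. Section 5.2 bounds the expected potential error by an expected variance, which the Poincaré inequality bounds in turn by the map error. Together these give an oracle inequality. Appendix E deduces Thm. 1 by setting $\epsilon=LR/\tilde n$.

### 5.1 Stability

We need two elementary properties of the potentials.

**Lemma 1.** *For $T,S\in\mathcal T$, the following hold in each component.*

*(a) We have $\nabla\psi_T=T$, $\psi_T^*=\phi_T$, and*

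$$\psi_T(x')\le\psi_T(x)+\langle T(x),x'-x\rangle+\tfrac L2|x'-x|^2.\tag{6}$$

*(b) On $B_R$, $|\psi_T-\psi_S|\le M\wedge\big(2R\sup_{B_R}|T-S|\big)$. Outside $B_R$, $|\psi_T-\psi_S|\le F$.*

**Theorem 2 (Stability).** *Every $T\in\mathcal T$ satisfies $\|T-T_\nu\|_\nu^2\le2L\,\mathcal E(T)$.*

The proofs are in Appendices A and B.

### 5.2 Potential Error Analysis

The following bound holds at every sample size, with no condition on $\epsilon$, $\Xi_R$, or $A$.

**Theorem 3.** *Let $\nu\in\mathcal Q^K$, and let each $\nu^{(i)}$ satisfy the Poincaré inequality of order $\alpha$ with constant $C_\alpha$. The estimator in Eq. (5) satisfies*

$$\sqrt{\mathbb E\,\mathcal E(T_n)}\le\sqrt{A+\tau}+\sqrt r+\sqrt\delta,$$

*where*

$$\tau=2R\epsilon+2L\Xi_R,\qquad r=2L\big(2C_\alpha R^{4(1-\alpha)}h\big)^{\frac1{2-\alpha}},\qquad\delta=\tfrac43LR^2h+4L\Xi_R .$$

Independence of the samples enters only through the next lemma, proved in Appendix C.

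**Lemma 2.** *Let $(g_T)_{T\in\mathcal N}$ be non-random tuples of measurable functions with values in $[-M,M]$. Every random element $\hat T$ of $\mathcal N$ satisfies*

$$\mathbb E\,(P-P_n)g_{\hat T}\le\sqrt{2h\,\mathbb EV(g_{\hat T})}+\tfrac23Mh .$$

*Proof sketch of Thm. 3.* Let $S$ minimize $\mathcal E$ over $\mathcal N$. Put $a=\mathcal E(S)$, $\bar{\mathcal E}=\mathbb E\,\mathcal E(T_n)$, and $w=\sqrt{\bar{\mathcal E}}+\sqrt a$. We apply Lem. 2 to $\psi_T-\psi_S$ clipped at $\pm M$. The Poincaré inequality and Thm. 2 then give $\bar{\mathcal E}-a\le r^{1-\alpha/2}w^\alpha+\delta$. The left side equals $(\sqrt{\bar{\mathcal E}}-\sqrt a)w$, and we divide by $w$. Appendix D gives the full proof. □

**Remark 2.** With $2\sqrt\tau$ added to its right side, Thm. 3 also holds for the source's estimator, a measurable minimizer of $P_n\psi_T$ over all of $\mathcal T$. See the end of Appendix D.

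## 6 Conclusion

The rates for estimating transport maps to the barycenter follow from stability, the Poincaré inequality, and one exponential moment over a finite net. A single oracle inequality covers all orders $\alpha$ and all approximation errors. Like the source's result, it is an upper bound for an exact minimizer. We do not address lower bounds or efficient computation.

## AI use statement

This paper, including its proofs, was written by an AI system.

## A Properties of the Potential Functional

*Proof of Lem. 1.* We work in one component and put $z=T^{-1}(0)\in B_R$.

(a) Write $T=\nabla u$ with $u(z)=0$. By monotonicity, $u$ is convex, so $\min u=u(z)=0$. The supremum defining $u^*(y)$ is attained exactly at $T^{-1}(y)$. Hence $u^*$ is finite and has the unique subgradient $T^{-1}(y)$ at $y$, which is therefore its gradient (Rockafellar, 1970, Theorems 23.5 and 25.1). Since $u^*(0)=-\min u=0$, we get $\phi_T=u^*$ and $\psi_T=u^{**}=u$. Eq. (6) follows by integrating Def. 2 (c) along the segment from $x$ to $x'$.

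(b) Eq. (6) based at $z$ gives

$$0\le\psi_T(x)\le\tfrac L2|x-z|^2\le2L(R\vee|x|)^2.$$

The outer bounds also hold for $\psi_S$, which gives the bounds by $M$ and $F$. Next, $\psi_T-\psi_S$ is non-positive at $z$ and has gradient $T-S$. It is therefore at most $2R\sup_{B_R}|T-S|$ on $B_R$. Exchanging $T$ and $S$ gives the lower bound. □

## B Stability Analysis

*Proof of Thm. 2.* In each component, take $x'=x+(y-T(x))/L$. By Lem. 1 (a),

$$\phi_T(y)\ge\langle x',y\rangle-\psi_T(x')\ge\langle x,y\rangle-\psi_T(x)+\frac{|y-T(x)|^2}{2L}.$$

Set $y=T_\nu(x)$ and apply $P$ to obtain

$$\frac{\|T-T_\nu\|_\nu^2}{2L}\le P\psi_T+P(\phi_T\circ T_\nu)-P\langle x,T_\nu(x)\rangle .$$

By Def. 2 (a), $\sum_i\lambda^{(i)}\phi_T^{(i)}(y)=\int_0^1\langle ty,y\rangle dt=\frac12|y|^2$, so $\phi_T$ is congruent. Eqs. (2) and (3) now identify the right side as $\mathcal E(T)$. □

## C Analysis of the Clipped Process

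*Proof of Lem. 2.* Fix $s>0$. Put $\eta=\tilde n/(s+2M/3)$ and $b=2M\eta/\tilde n$, so that $1-b/3=s\eta/\tilde n>0$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, the exponential series gives

$$e^u\le1+u+\frac{u^2}{2(1-b/3)}=1+u+\frac{\tilde n\,u^2}{2s\eta}\qquad\text{for }|u|\le b.$$

For fixed $T$, let $Z_T=(P-P_n)g_T$. Then $\eta Z_T$ is a sum of independent centered variables, one for each sample. Because $\lambda^{(i)}/n_i\le1/\tilde n$, they are bounded by $b$ in absolute value, and their variances sum to at most $\eta^2V(g_T)/\tilde n$. Applying the display to each variable and using $1+t\le e^t$, we get

$$\mathbb Ee^{\eta Z_T}\le e^{\eta V(g_T)/(2s)}.$$

By Jensen's inequality,

$$\exp\Big(\eta\,\mathbb E\Big[Z_{\hat T}-\frac{V(g_{\hat T})}{2s}\Big]\Big)\le\sum_{T\in\mathcal N}\mathbb E\exp\Big(\eta\Big[Z_T-\frac{V(g_T)}{2s}\Big]\Big)\le e^{H_\epsilon}.$$

Thus $\mathbb EZ_{\hat T}\le\mathbb EV(g_{\hat T})/(2s)+(s+2M/3)h$. Take the infimum over $s>0$. □

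## D Details of the Potential Error Analysis

*Proof of Thm. 3.* Let $S$ minimize $\mathcal E$ over $\mathcal N$. Put $a=\mathcal E(S)$, $\bar{\mathcal E}=\mathbb E\,\mathcal E(T_n)$, and $w=\sqrt{\bar{\mathcal E}}+\sqrt a$. Both $a$ and $\bar{\mathcal E}$ are non-negative by Thm. 2.

*Discretization.* For $T,T'\in\mathcal T$ with $\|T-T'\|_R\le\epsilon$, Lem. 1 (b) and the Cauchy–Schwarz inequality give

$$P|\psi_T-\psi_{T'}|\le2R\epsilon+PF=\tau.\tag{7}$$

Hence $a\le A+\tau$.

*Basic inequality.* Let $f_T=\psi_T-\psi_S$ and $g_T=(f_T\wedge M)\vee(-M)$. By Lem. 1 (b), $f_T=g_T$ on $B_R$, and $|f_T-g_T|\le|f_T|\le F$ elsewhere. Since $P_nf_{T_n}\le0$,

$$\mathcal E(T_n)-a=Pf_{T_n}\le(P-P_n)f_{T_n}\le(P-P_n)g_{T_n}+PF+P_nF.$$

Taking expectations and applying Lem. 2 gives

$$\bar{\mathcal E}-a\le\sqrt{2h\,\mathbb EV(g_{T_n})}+\delta.\tag{8}$$

*Variance.* In each component, $g_T$ is bounded by $M$ and locally Lipschitz. It is differentiable, with $|\nabla g_T|\le|T-S|$, outside the set $\{|f_T|=M,\ \nabla f_T\ne0\}$. This set is a $C^1$ hypersurface, so it is $\nu^{(i)}$-null. Def. 1 and the concavity of $t\mapsto t^\alpha$ give

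$$\mathbb EV(g_{T_n})\le C_\alpha M^{2-2\alpha}\big(\mathbb E\|T_n-S\|_\nu^2\big)^\alpha\le C_\alpha M^{2-2\alpha}(2Lw^2)^\alpha.$$

The second step is Minkowski's inequality for $T_n-S=(T_n-T_\nu)+(T_\nu-S)$, followed by Thm. 2.

*Conclusion.* Since $2hC_\alpha M^{2-2\alpha}(2L)^\alpha=r^{2-\alpha}$, Eq. (8) becomes

$$\big(\sqrt{\bar{\mathcal E}}-\sqrt a\big)\,w=\bar{\mathcal E}-a\le r^{1-\alpha/2}w^\alpha+\delta.\tag{9}$$

If $w\le\sqrt r+\sqrt\delta$, the claim follows from $\sqrt{\bar{\mathcal E}}\le w$. Otherwise, the right side of Eq. (9) is at most $(\sqrt r+\sqrt\delta)w$. Divide by $w$ and use $a\le A+\tau$. □

*Proof of Remark 2.* Let $\tilde T$ minimize $P_n\psi_T$ over $\mathcal T$, and let $\hat T$ be its nearest point in $\mathcal N$. Eq. (7) with $P_n$ in place of $P$ gives $P_nf_{\hat T}\le2R\epsilon+P_nF$, and this bound has mean $\tau$. The preceding proof therefore applies to $\hat T$ with $\delta+\tau$ in place of $\delta$. Finally, $\mathcal E(\tilde T)\le\mathcal E(\hat T)+\tau$ by Eq. (7). □

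## E Proof of the Main Theorem

*Proof of Thm. 1.* Put $\epsilon=LR/\tilde n$ and $\ell=\ln(1/\epsilon)$, so that $\ell\to\infty$. Let

$$\kappa=LR^2D\ell^{\beta_0}/\tilde n,\qquad\text{so that}\qquad\rho_{\beta_0}^{2-\alpha}=(1\vee q^2)\kappa.$$

The number $\kappa$ does not involve $\nu$, so the estimator may depend on it.

If $\kappa\le1$, use the estimator in Eq. (5). Def. 2 (d) gives $LR^2h\le(1+o(1))\kappa$. Together with the assumption on $\Xi_R$, this yields

$$\tau=o(\kappa),\qquad\delta=O(\kappa),\qquad r^{2-\alpha}=2^{3-\alpha}C_\alpha\,qLR^2h=O(q\kappa).$$

Since $\kappa\le\kappa^{1/(2-\alpha)}\le\rho_{\beta_0}$ and $q\le1\vee q^2$, each of $\tau$, $\delta$, and $r$ is $O(\rho_{\beta_0})$. Thms. 2 and 3 give Eq. (4).

If $\kappa>1$, then $L\rho_{\beta_0}>1$, so any estimator with bounded risk satisfies Eq. (4). Take the identity maps. Comparing $\bar\nu$ with the point mass at the origin in Eq. (1) shows that $\|\mathrm{id}-T_\nu\|_\nu^2\le P|x|^2<\infty$.

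Both cases are uniform in $\nu$ when the assumption on $\Xi_R$ is. For the second case, use $P|x|^2\le R^2+\Xi_R$ at one fixed large $\tilde n$.

Now let $\beta>\beta_0$, so that $\rho_{\beta_0}=o(\rho_\beta)$. If $A=0$, Eq. (4) bounds the risk by $o(L\rho_\beta)$, which implies (i). If $A=\omega(\rho_\beta)$, or merely $A=\omega(\rho_{\beta_0})$, it bounds the risk by $2L(1+o(1))A$, which is (ii). □

## F Comparison of Constants

This appendix supports Remark 1 and is not needed for Thm. 1. Let

$$E=4LR^2\big(1\vee8^{1-\alpha}C_\alpha q\big)^2\,\frac{1+H_\epsilon}{\tilde n}.$$

The first part of Theorem 4 in the source assumes $A=0$ and $E\le1/5$. Its remaining conditions, with its parameter $\gamma_{\tilde n}\to0$, imply $\tau=o(E)$. Its conclusion is

$$\bar{\mathcal E}^{\,2-\alpha}\le(1+o(1))\frac{14+\sqrt{33}}{12}E.$$

For $\alpha=1$ and $R=1$, the resulting constant is $2(1\vee C_1)^2/C_1\ge2$ times the one in (i). So that bound also needs a larger $\beta$ to give (i).

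Under the same conditions, our quantities satisfy $a=o(E)$, $\delta\le(\frac13+o(1))E$, and $r^{2-\alpha}\le E$. Thm. 3 gives

$$\sqrt{\bar{\mathcal E}}\le5^{-1/4}+15^{-1/2}+o(1),$$

so eventually $\bar{\mathcal E}\le1$. Put $v=\bar{\mathcal E}^{\,2-\alpha}$. If $\bar{\mathcal E}\le E$, then $v\le E$. Otherwise $a=o(\bar{\mathcal E})$, and multiplying Eq. (9) by $\bar{\mathcal E}^{\,1-\alpha}\le1$ gives $v\le(1+o(1))(\sqrt{Ev}+E/3)$. In both cases,

$$v\le(1+o(1))\frac{5+\sqrt{21}}6E.$$

Since $\frac{5+\sqrt{21}}6<1.60<\frac{14+\sqrt{33}}{12}$, the estimator in Eq. (5) satisfies the source's bound with a slightly smaller leading constant.
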